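# Closed-Form Coding Guarantees for Rate Adaptation with Imperfect CSI and Finite Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiessl, Al-Zubaidy, Skoglund and Gross proposed a closed-form rule that maps a noisy SNR estimate and a target error probability $\varepsilon$ to a rate $r$ for a block of $n$ symbols. Its derivation uses a normal approximation, perfect channel knowledge at the decoder, and an unproved inequality. We ask whether actual codes deliver this rate, and show that they do if given one more channel use and no more energy. For every $n\ge2$, every SNR and training length, and every $\varepsilon$ for which $r$ lies between zero and the estimated capacity, some code of length $n+1$ meets the target with at least $2^{nr}/6$ messages. For $\varepsilon\le10^{-2}$ it has at least $2^{nr}$ messages. The decoder uses no channel knowledge. Both claims follow from a new closed-form guarantee, for which we also prove a converse that is uniform in the channel parameters once $n$ exceeds an absolute constant. Without the extra channel use, the rule fails for a receiver that knows only the estimate. For fixed $\varepsilon$ and large $n$, its high-SNR error is $\log_2(1+ns)+O(1)$ bits, where $s$ is the variance of the estimation error.

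## I. Introduction

A low-latency link has little time to measure its channel and little time to use it. The transmitter must therefore leave a margin for two effects: its channel estimate may be too optimistic, and a short codeword may meet unusually strong noise. Schiessl et al. [1] combined both effects into one Gaussian perturbation of the SNR. This gives the rate rule
$$r=\log_2\bigl(1+\hat\gamma-\sigma Q^{-1}(\varepsilon)\bigr),$$
where $\hat\gamma$ is the estimated SNR and $\sigma$ is explicit. They used the rule to optimize a bound on the probability of missing a deadline.

The queueing bound is rigorous, but the rate that enters it is not known to be the rate of any code. It rests on a normal approximation with the remainder omitted, on perfect channel state information (CSI) at the receiver, and on Assumption 1 of [1]. To stay where the normal approximation is trusted, the authors avoid very short blocks and restrict their targets to $\varepsilon\ge10^{-3}$. We ask whether the formula can be a coding theorem in its own right, whatever the status of the steps that led to it.

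In information theory, the available results are of two main kinds. The first consists of bounds that must be evaluated numerically, such as those of Shannon [2] and Polyanskiy et al. [3]. Closest to our setting are the bound of Yang et al. [6, Cor. 3], whose angle statistic we use, and the pilot-assisted bounds of Östman et al. [8]. The second kind consists of asymptotic expansions for the Gaussian channel [3]–[5] and for fading channels [6], [7], [9]. For a known channel with fixed SNR and error probability, Yavas et al. [5] determine the code size asymptotically up to a constant factor.

These results can be more precise than ours at a given operating point or in a given limit. They do not certify a formula over its whole parameter range. In particular, the correction terms in [6] diverge with the Rician factor, which here is large whenever the estimate is good. In networking, approximate rates are used as inputs to stochastic network calculus [10], as in [1], [11], and the delay bounds inherit the approximation.

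We make three contributions.

- **A closed-form coding theorem.** For $n\ge2$ and throughout the range of the rule, we give an explicit achievable code size with no remainder term. It requires $n+1$ channel uses and no receiver CSI. It is at most $2.6$ bits below $nr$, and it is at least $nr$ when $\varepsilon\le10^{-2}$. Under ideal error detection, it yields a delay bound for actual (randomized) codes.
- **A uniform converse.** In the same range, and for $n$ above an absolute constant, no code of that length exceeds our guarantee by more than $O\bigl(\log\frac1\varepsilon+\log(1+\hat\gamma)+(1+\frac{ns}{1+\hat\gamma})\log n\bigr)$ bits, even with perfect receiver CSI. The implied constant is absolute.
- **The limits of such guarantees.** We determine the high-SNR loss when the extra channel use is withheld, up to a constant depending on $\varepsilon$, for large $n$. We also show that a guarantee for the usual normal approximation at all error probabilities would improve the known sphere packing densities exponentially.

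The main tool is a comparison inequality for a noncentral $F$ distribution. Laubscher [12] used inverse hyperbolic functions to make noncentral $t$ and $F$ variables approximately Gaussian, and Wallace [13] proved Gaussian bounds for central $t$ and $\chi^2$ variables. We show that a transformation of Laubscher's type gives an exact stochastic ordering.

Sec. II describes the model and Sec. III contains the results and proofs. Sec. IV evaluates the formulas, and Sec. V concludes.

We write $\varphi$ and $Q$ for the standard normal density and tail, $U$ for a standard real normal variable, and $x_+=\max(x,0)$. The relation $X\preceq Y$ means $\mathbb P\{X>x\}\le\mathbb P\{Y>x\}$ for all $x$. It holds, in particular, when the density ratio $f_Y/f_X$ is nondecreasing.

## II. System Model

### A. Training Phase

As in [1], the channel has Rayleigh fading with mean SNR $\bar\gamma$. It is constant within a slot and independent across slots. After $m$ pilots, both ends know the MMSE estimate. Conditioned on it, and after a phase rotation, the channel gain is
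$$G\sim\mathcal{CN}(a,s),\qquad a=\sqrt{\hat\gamma},\qquad s=\frac{\bar\gamma}{1+\bar\gamma m}<\frac1m .$$
Our coding results hold for arbitrary $\hat\gamma>0$ and $s\ge0$. We put $K=1+ns$.

### B. Data Transmission Phase

The receiver observes $Y=Gx+Z$, where $Z\sim\mathcal{CN}(0,I_N)$ and every codeword $x\in\mathbb C^N$ satisfies $\|x\|^2\le n$. The length $N$ is either $n$ or $n+1$, with the same energy limit in both cases.

Let $M^*(N,\varepsilon)$ be the largest number of messages that can be sent with average error probability at most $\varepsilon$ when the receiver knows only $a$ and $s$. Let $M^*_{\rm R}(N,\varepsilon)$ be the same quantity when the receiver also knows $G$.

With $q=Q^{-1}(\varepsilon)$, the rule of [1, Cor. 2] is
$$r=\log_2(1+\hat\gamma-\sigma q),\qquad \sigma^2=2s\hat\gamma+\frac{\hat\gamma(\hat\gamma+2)}n=\frac{\hat\gamma(\hat\gamma+2K)}n. \tag{1}$$
We call $\varepsilon$ *admissible* if $0\le q\le\hat\gamma/\sigma$. Equivalently, $0\le r\le\log_2(1+\hat\gamma)$. This is the range in [1] together with its endpoints.

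### C. Queueing Model

In each slot, $b$ bits enter a first-in first-out queue. The service $S$ equals the number of transmitted bits if decoding succeeds, and zero otherwise. As in [1], errors are detected and acknowledged perfectly. We write $p_{\rm v}(w)$ for the supremum over time of the probability that the delay exceeds $w$ slots.

Suppose that the service is i.i.d., and that $\mathbb E[e^{-\theta S}]\le\mu<e^{-\theta b}$ for some $\theta>0$. Then [10], [1, Sec. III-A]
$$p_{\rm v}(w)\le\frac{\mu^w}{1-e^{\theta b}\mu}. \tag{2}$$

### D. Problem Statement

We want to compare $M^*$ with $2^{nr}$ for all admissible parameters.

This cannot be done by justifying the steps of [1] one at a time, because Assumption 1 there is not always true. At $r=\log_2(1+\hat\gamma)$, that assumption asserts
$$\mathbb E\,Q\!\left(\sqrt n\,\frac{\ln(1+|G|^2)-\ln(1+\hat\gamma)}{\sqrt{1-(1+|G|^2)^{-2}}}\right)\le\frac12 .$$
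Take $\hat\gamma=2s$ and let $s\to0$ with $n$ fixed. The law of $X=|G|/\sqrt s$ does not depend on $s$. By dominated convergence, the left side is
$$\tfrac12+\varphi(0)\sqrt{ns/2}\,\bigl(\mathbb E[2/X-X]+o(1)\bigr).$$
The Rician moments are $\mathbb E[1/X]=\frac{\sqrt\pi}{e}I_0(1)$ and $\mathbb E[X]=\frac{\sqrt\pi}{2e}(3I_0(1)+2I_1(1))$, with $I_0,I_1$ the modified Bessel functions. Since $I_0(1)-2I_1(1)>0.13$, the assertion fails for small $s$. By continuity it also fails at slightly lower rates.

This example involves less than one bit, so it says nothing against the practical use of (1). It does mean that a proof for all parameters needs a different route.

## III. Analysis

Sec. III-A proves the comparison inequality, from which Sec. III-B derives the coding theorem and the delay bound. Sec. III-C gives the converse. Secs. III-D and III-E examine the extra channel use and the range of $\varepsilon$.

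### A. A Gaussian Comparison Inequality

Define
$$A=\operatorname{arsinh}\sqrt{\frac{\hat\gamma}{2K}},\qquad t(z)=2K\sinh^2\!\Bigl(\bigl(A-\tfrac{z}{2\sqrt n}\bigr)_+\Bigr). \tag{3}$$
For $z<2A\sqrt n$ we have $K+t(z)=K\cosh(2A-z/\sqrt n)$, and therefore
$$t(0)=\hat\gamma,\qquad t'=-\sqrt{\frac{t(t+2K)}n},\qquad t''=\frac{K+t}n. \tag{4}$$
Thus the SNR $\hat\gamma-\sigma q$ in (1) is the tangent at zero to the convex function $t(q)$. One obtains $t$ by applying the backoff of [1] in infinitesimal steps and recomputing $\sigma$ after each step.

**Lemma 1.** Let $Z_0\sim\mathcal{CN}(0,1)$ and $R>0$ be independent, with $nR^2\sim\mathrm{Gamma}(n,1)$. Then
$$\ln R^2\preceq U/\sqrt n, \tag{5}$$
and
$$t(U)\preceq T:=\frac{|a+\sqrt{K/n}\,Z_0|^2}{R^2}. \tag{6}$$

*Proof.* The density of $\ln R^2$ is proportional to $\exp(nx-ne^x)$. The logarithm of its ratio to the density of $U/\sqrt n$ has derivative $n(1+x-e^x)\le0$. This proves (5).

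Fix $g>0$. For $v,x>0$, put
$$\alpha=\operatorname{arsinh}\frac{x}{\sqrt{2nv}},\quad \beta=\operatorname{arsinh}\frac{g}{\sqrt{2nv}},\quad h=2\sqrt n(\alpha-\beta),\quad F(v,x)=Q(h).$$
For $x>0$, the function $F$ extends continuously to $F(0,x)=Q(2\sqrt n\ln(x/g))$. By (5),
$$\mathbb P\{x<gR\}\le F(0,x). \tag{7}$$

Regard $x$ as the radial coordinate in the plane, so that $\Delta=\partial_x^2+x^{-1}\partial_x$. Differentiation gives
$$-h_v=\frac{\sqrt n}{v}(\tanh\alpha-\tanh\beta),\qquad \frac{h\,h_x^2}{4}=\frac{\sqrt n}{v}\,\frac{\alpha-\beta}{\cosh^2\alpha},\qquad \Delta h=\frac{4n^{3/2}v}{x(2nv+x^2)^{3/2}}\ge0 .$$
Hence
$$F_v-\tfrac14\Delta F=\varphi(h)\Bigl(-h_v+\tfrac14\Delta h-\tfrac14hh_x^2\Bigr)\ge\varphi(h)\frac{\sqrt n}{v}\Bigl(\tanh\alpha-\tanh\beta-\frac{\alpha-\beta}{\cosh^2\alpha}\Bigr)\ge0 .$$
The last inequality holds for either sign of $\alpha-\beta$, because $\tanh$ is concave on $[0,\infty)$.

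Let $B_v$ be complex Brownian motion with $\mathbb E|B_v|^2=v$, whose generator is $\Delta/4$. Let $\tau=K/n$. Almost surely, $a+B_v$ never hits zero. By Itô's formula, $F(\tau-v,|a+B_v|)$ is a bounded local supermartingale on $[0,\tau)$, and hence a supermartingale. Letting $v\uparrow\tau$ and using (7), we obtain
$$\mathbb P\{T<g^2\}\le\mathbb E\,F(0,|a+B_\tau|)\le F(\tau,a)=\mathbb P\{t(U)<g^2\}.$$
Since $g>0$ was arbitrary, (6) follows. ∎

### B. Achievability

A random-coding bound weights the possible values of $T$ by a soft threshold. The next lemma replaces that threshold by an exact Gaussian tail.

**Lemma 2.** Let $n\ge2$, $0\le q\le\sqrt n$, $\kappa\ge\max\{q,\sqrt{3/2}\}$ and $\delta=\frac1{4(1+q)}$. Then
$$\mathbb E\min\Bigl\{1,\ \delta\Bigl(1+\frac{\kappa(q-U)}{2n}\Bigr)_+^{-2n}\Bigr\}<Q(q),$$
where $0^{-2n}=\infty$.

*Proof.* The calculation is given in the Appendix. ∎

**Theorem 1.** For all $n\ge2$, $\hat\gamma>0$, $s\ge0$ and admissible $\varepsilon$,
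$$M^*(n+1,\varepsilon)\ \ge\ \frac{(1+t(q))^n}{4(1+q)}\ \ge\ \frac{e^{q^2/2}}{4(1+q)}\;2^{nr}. \tag{8}$$
The bound is attained with a decoder that uses none of $G$, $a$ and $s$.

*Proof.* Write $t_*=t(q)$ and $\delta=\frac1{4(1+q)}$. Let $M$ be any positive integer with $M\le\lceil\delta(1+t_*)^n\rceil$. The case $M=1$ is trivial, so for the first inequality we may assume $(1+t_*)^n>4$.

Draw $M$ codewords independently and uniformly from the sphere of radius $\sqrt n$ in $\mathbb C^{n+1}$. Decode to the codeword $x$ that maximizes $|x^{\mathsf H}Y|$.

The component of $Y$ along the transmitted codeword is $\mathcal{CN}(a\sqrt n,K)$. The squared norm of the orthogonal component is an independent $\mathrm{Gamma}(n,1)$ variable. So the squared sine of the angle between $Y$ and the complex line through that codeword is $1/(1+T)$, with $T$ distributed as in (6).

For any other codeword, the squared sine given $Y$ is $\mathrm{Beta}(n,1)$. That codeword therefore wins with conditional probability $(1+T)^{-n}$. The truncated union bound [3, Thm. 16] and Lemma 1 bound the ensemble error probability by
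$$\mathbb E\min\{1,(M-1)(1+t(U))^{-n}\}. \tag{9}$$

The function $\sqrt{t(z)}$ is nonnegative and convex on $\mathbb R$, so $\sqrt{1+t(z)}$ is convex. Admissibility says that $q/\sqrt n\le\tanh A$. In particular, $q\le\sqrt n$ and $q/\sqrt n\le A$, so (4) applies at $q$. Taking the tangent at $q$ gives, for all real $z$,
$$(1+t(z))^n\ge(1+t_*)^n\Bigl(1+\frac{\kappa(q-z)}{2n}\Bigr)_+^{2n},\qquad \kappa=\frac{\sqrt{n\,t_*(t_*+2K)}}{1+t_*}.$$
Since $K\ge1$, we have
$$\kappa\ge\frac{\sqrt{n\,t_*(t_*+2K)}}{K+t_*}=\sqrt n\tanh\Bigl(2A-\frac q{\sqrt n}\Bigr)\ge\sqrt n\tanh A\ge q .$$
We also have
$$\kappa^2\ge n\bigl(1-(1+t_*)^{-2}\bigr)\ge n(1-16^{-1/n})\ge\tfrac32,$$
because $n(1-16^{-1/n})$ increases with $n$. By Lemma 2, (9) is less than $\varepsilon$. This proves the first inequality in (8).

For the second, (4) and the monotonicity of $t$ give
$$t_*-(\hat\gamma-\sigma q)=\int_0^q(q-z)\,t''(z)\,dz\ge\frac{q^2}{2n}(K+t_*)\ge\frac{q^2}{2n}(1+t_*).$$
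Hence $2^r\le(1+t_*)(1-\frac{q^2}{2n})\le(1+t_*)e^{-q^2/(2n)}$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1, $M^*(n+1,\varepsilon)\ge2^{nr}/6$. If also $\varepsilon\le10^{-2}$, then $M^*(n+1,\varepsilon)\ge2^{nr}$.

*Proof.* For every $q\ge0$, we have $e^{q^2/2}\ge1+q^2/2\ge\frac23(1+q)$. If $\varepsilon\le10^{-2}$, then $q>2.32$. The ratio $e^{q^2/2}/(4(1+q))$ exceeds $1.1$ at $q=2.32$ and increases from there. ∎

The small targets that [1] excludes as a precaution are thus ones for which the rule is provably safe, given the extra channel use.

**Corollary 2.** Let $n\ge2$, and let $\varepsilon(\hat\gamma)$ be a measurable admissible choice of targets, with rates $r(\hat\gamma)$ from (1). For $\theta>0$, let
$$\mu_0(\theta)=\mathbb E\bigl[(1-\varepsilon)e^{-\theta nr}+\varepsilon\bigr],$$
where the expectation is over the estimate. This is the quantity minimized in [1]. With slots of $m+n+1$ symbols and codebooks drawn from shared randomness, the queue of Sec. II-C satisfies (2) with $\mu=e^{4\theta}\mu_0(\theta)$, whenever this $\mu$ is less than $e^{-\theta b}$.

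*Proof.* In each slot, draw a fresh codebook from the ensemble of Theorem 1 and send $k=\lfloor\log_2\lceil\delta(1+t_*)^n\rceil\rfloor$ bits, padding if necessary. The error probability does not depend on the message, so the service is i.i.d. Given the estimate, this probability is at most $\varepsilon$, and $k\ge nr-\log_26-1>nr-4$. Therefore
$$\mathbb E[e^{-\theta S}]\le\mathbb E[(1-\varepsilon)e^{-\theta k}+\varepsilon]\le e^{4\theta}\mu_0(\theta).\qquad∎$$

The correction factor does not depend on the rule. For each $\theta$, the targets found by the convex program of [1] therefore also optimize this bound.

### C. Converse

**Theorem 2.** There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$, $\hat\gamma>0$, $s\ge0$ and admissible $\varepsilon$,
$$\ln M^*_{\rm R}(n+1,\varepsilon)\le n\ln(1+t(q))+q^2+\ln(1+\hat\gamma)+C\Bigl(1+\frac{ns}{1+\hat\gamma}\Bigr)\ln n. \tag{10}$$

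Here $q^2\le2\ln(1/\varepsilon)$. If a fixed fraction of the slot is spent on training, then $ns<n/m$ is bounded and the last term is $O(\ln n)$.

*Proof.* Consider a code with $M\ge2$ messages. The receiver can remove the phase of $G$. Append one real coordinate so that all codewords have energy exactly $n$. This gives a real Gaussian channel of dimension $d=2n+3$, with gain $|G|$ and noise variance $1/2$.

*Step 1: cone packing.* Let $\psi\le\pi/2$ be the half-angle of a cap that covers a fraction $1/M$ of the sphere. Shannon's bound [2] states that the average error probability of an equal-energy code is at least the probability that the output makes an angle greater than $\psi$ with the input. We apply it for each value of $G$.

The area of a cap is at least that of its base, which gives $1/M\ge\sin^{d-1}\psi/(2d)$. Thus
$$M\le2d\,(1+\cot^2\psi)^{n+1}. \tag{11}$$

Let $\chi$ be the norm of the noise orthogonal to the input. Its density is proportional to $x^{2n+1}e^{-x^2}$ on $x>0$. The logarithm of its ratio to the density of $\sqrt n+U/2$ has derivative $(2n+1)/x+2x-4\sqrt n>0$. Hence $\sqrt n+U/2\preceq\chi$.

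For a standard normal vector $\xi\in\mathbb R^4$, write
$$G=a+\sqrt{s/2}\,(\xi_1+i\xi_2),\qquad \zeta=\frac{\xi_3}{\sqrt{2n}},\qquad \rho=1+\frac{\xi_4}{2\sqrt n}.$$
Shannon's bound and the stochastic ordering show that, for $x\ge0$,
$$\mathbb P\{|G|+\zeta\le\sqrt x\,\rho\}>\varepsilon\quad\Longrightarrow\quad\cot^2\psi\le x. \tag{12}$$

*Step 2: an event of probability greater than $\varepsilon$.* Let $\omega(g)=\sqrt{(2K+g^2)/(4n)}$. Admissibility means $q\,\omega(a)\le a/2$. So the equation $a-g=q\,\omega(g)$ has a solution $g\in[a/2,a]$. For this $g$,
$$\Re G+\zeta-g\rho=\omega(g)\,(q-\nu\cdot\xi),$$
where $\nu$ is a unit vector with $\nu_2=0$, $\nu_3<0$ and $\nu_4>0$. Put $\eta=n^{-1/2}$ and $L^2=4\ln n$, and define
$$\mathcal A=\{\nu\cdot\xi\ge q-\eta,\ \|\xi-q\nu\|\le L\}.$$

Given $\nu\cdot\xi\ge q$, the overshoot $\nu\cdot\xi-q$ is stochastically smaller than $|U|$. Given $q-\eta\le\nu\cdot\xi<q$, its absolute value is at most one. So, given the first condition in $\mathcal A$, the second fails with probability at most $\mathbb P\{\|\xi\|^2>L^2-1\}=O(n^{-2}\ln n)$.

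Since $\varphi/Q>1/4$ on $[-1,\infty)$, we also have $Q(q-\eta)\ge\varepsilon e^{\eta/4}$. It follows that $\mathbb P(\mathcal A)>\varepsilon$ for all $n$ above an absolute constant.

*Step 3: the angle on $\mathcal A$.* At the point $\xi=q\nu$, we have $\zeta\le0$, $\rho\ge1$ and $G=g\rho-\zeta>0$. Let $\beta$ be the distance from $G$ to the half-line $[0,\infty)$. For large $n$, the following hold on $\mathcal A$:
$$\rho\ge\tfrac12,\qquad \zeta_+\le\frac{L}{\sqrt{2n}},\qquad \beta\le L\sqrt{s/2},\qquad \Re G+\zeta\le g\rho+\eta\,\omega(g).$$

With $p=(\Re G)_+$ we have $|G|^2=p^2+\beta^2$, and
$$(|G|+\zeta)_+^2\le(\Re G+\zeta)_+^2+(\beta+\zeta_+)^2 .$$
For $\zeta\ge0$, this follows from $|G|\le p+\beta$ and $(p+\zeta)^2\le(\Re G+\zeta)_+^2+\zeta^2$. For $\zeta<0$, it follows from the triangle inequality $|G|\le|\zeta|+\sqrt{(p-|\zeta|)_+^2+\beta^2}$.

Consequently, (12) applies with
$$x=(g+2\eta\,\omega(g))^2+\frac{4L^2K}{n}\le g^2+C_1(K+g^2)\frac{\ln n}{n},$$
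where $C_1$ is absolute. Substituting in (11) and using $\hat\gamma/4\le g^2\le\hat\gamma$ gives
$$\ln M\le n\ln(1+g^2)+\ln(1+\hat\gamma)+C\,\frac{K+\hat\gamma}{1+\hat\gamma}\ln n .$$

*Step 4: comparison with $t(q)$.* Let $g_*=\sqrt{t(q)}$. Convexity of $\sqrt t$ gives $g_*\ge a-q\,\omega(a)\ge a/2$. Since $\omega$ is increasing and convex on $[0,\infty)$,
$$g-g_*\le q\bigl(\omega(a)-\omega(g)\bigr)\le q(a-g)\,\omega'(a)\le q^2\omega(a)\,\omega'(a)=\frac{q^2a}{4n}.$$
Thus $g\le g_*(1+\frac{q^2}{2n})$, and so $n\ln(1+g^2)\le n\ln(1+t(q))+q^2$. ∎

### D. The Additional Channel Use

The extra complex dimension in Theorem 1 absorbs the unknown complex gain. It cannot be exchanged for any fixed number of bits.

**Theorem 3.** For each $\varepsilon\in(0,\frac12]$ there are constants $D$ and $n_1$, depending only on $\varepsilon$, such that for all $n\ge n_1$ and $s\ge0$,
$$\frac{1}{4(1+q)(1+ns)}\le\liminf_{\hat\gamma\to\infty}\frac{M^*(n,\varepsilon)}{2^{nr}}\le\limsup_{\hat\gamma\to\infty}\frac{M^*(n,\varepsilon)}{2^{nr}}\le\frac{D}{1+ns}.$$

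*Proof.* Take $n\ge\max\{2,4q^2\}$. By (1),
$$\lim_{\hat\gamma\to\infty}\frac{2^{nr}}{\hat\gamma^n}=\Bigl(1-\frac q{\sqrt n}\Bigr)^n\in\bigl[e^{-q\sqrt n-q^2},\,e^{-q\sqrt n}\bigr]. \tag{13}$$
Given $x$, the output has density $\pi^{-n}e^{-W(x,y)}/(1+s\|x\|^2)$, where
$$W(x,y)=(y-ax)^{\mathsf H}(I+sxx^{\mathsf H})^{-1}(y-ax)\ \ge\ \|y-ax\|^2/K .$$
For the transmitted codeword, $W=W(x,Y)$ is $\mathrm{Gamma}(n,1)$.

*Upper bound.* By the Berry–Esseen theorem, there is $D_0=D_0(\varepsilon)$ such that $\ell_1=n+q\sqrt n-D_0$ satisfies $\mathbb P\{W\le\ell_1\}\le1-\varepsilon-2/\sqrt n$ for all large $n$. Choose $\ell_2$ with $\mathbb P\{W>\ell_2\}\le1/\sqrt n$. With probability at least $1/\sqrt n$, decoding is then correct and $\ell_1<W\le\ell_2$.

On that event, $\|Y-ax\|\le c:=\sqrt{K\ell_2}$. The decoding regions are disjoint, so
$$\frac M{\sqrt n}\le\int_{\|y\|\le a\sqrt n+c}\frac{\pi^{-n}e^{-\ell_1}\,dy}{1+s(\|y\|-c)_+^2/\hat\gamma}.$$
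Substitute $y=av$ and let $a\to\infty$. On $\|v\|^2\le n$, we have $1+s\|v\|^2\ge K\|v\|^2/n$. Together with $n!\ge\sqrt{2\pi n}\,(n/e)^n$, this gives
$$\limsup_{\hat\gamma\to\infty}\frac{M^*(n,\varepsilon)}{\hat\gamma^n}\le\sqrt n\,e^{-\ell_1}\,\frac{n^n}{n!}\,\frac{n}{(n-1)K}\le\frac{e^{D_0-q\sqrt n}}K .$$
By (13), we may take $D=e^{D_0+q^2}$.

*Lower bound.* Draw $M=\lceil\delta\hat\gamma^ne^{-q\sqrt n}/K\rceil$ codewords independently and uniformly from the ball $\|x\|^2\le n$, with $\delta$ as in Lemma 2. Decode by minimizing $W(\cdot,Y)$.

Condition on $x$ and $Y-ax$, whose joint law does not depend on $a$. Let $P$ be the probability that a given competitor $x'=x+v/a$ has $W(x',Y)\le W$. Such vectors $v$ lie in a bounded set independent of $a$. On this set, $I+sx'x'^{\mathsf H}\to I+sxx^{\mathsf H}$ uniformly. The limiting constraint on $v$ is an ellipsoid of volume $(1+s\|x\|^2)\pi^nW^n/n!$. Hence $\limsup\hat\gamma^nP\le K(W/n)^n$.

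By the reverse Fatou lemma and (5), the limit superior of the error probability is at most
$$\mathbb E\min\{1,\delta e^{-q\sqrt n}(W/n)^n\}\le\mathbb E\min\{1,\delta e^{-\sqrt n(q-U)}\}.$$
Since $e^y\ge(1+\frac y{2n})_+^{2n}$, Lemma 2 with $\kappa=\sqrt n$ shows that this is strictly less than $\varepsilon$. Now apply (13). ∎

### E. The Usual Normal Approximation

For a known channel, $s=0$ and $K=1$. Then $\ln(1+t(z))=\ln\cosh(2A-z/\sqrt n)$ is convex on $z<2A\sqrt n$. Its tangent at zero gives, for admissible $\varepsilon$,
$$n\ln(1+t(q))\ge n\ln(1+\hat\gamma)-q\sqrt{nV},\qquad V=1-(1+\hat\gamma)^{-2}.$$
So Theorem 1 also certifies the usual normal approximation in the admissible range, at the cost of one channel use and $\ln(4(1+q))$ nats.

At high SNR, rule (1) stops giving positive rates near $q=\sqrt n$, while the usual approximation continues. Certifying it further has a strong geometric consequence. The proof uses the classical link between error exponents and packings; see Poltyrev [14]. Let $\Delta_d$ be the maximal sphere packing density in $\mathbb R^d$.

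**Proposition 1.** Let $s=0$, $\hat\gamma=n^4$ and $q=2\sqrt n$. Suppose that
$$\ln M^*(n+1,Q(q))\ge n\ln(1+\hat\gamma)-q\sqrt{nV}-o(n).$$
Then, along $d=2n+2$, we have $\Delta_d\ge(\sqrt2/e-o(1))^d$. This exceeds $2^{-0.943d}$ for large $d$.

*Proof.* Put $\varepsilon=Q(q)$. The hypothesis gives a code with $M\ge\hat\gamma^ne^{-2n-o(n)}$. At least half its codewords have conditional error probability at most $2\varepsilon$. For two of them, binary hypothesis testing gives $Q(a\|x-x'\|/\sqrt2)\le2\varepsilon$. The corresponding points $ax$ are therefore centers of non-overlapping balls of radius $(1-o(1))\sqrt{2n}$.

After rescaling, we have at least $M/2$ unit balls with centers in a ball of radius $R_0=(1+o(1))\sqrt{\hat\gamma/2}$.

Let $v_d$ be the volume of the unit ball. A cube of side $d$ contains at most $\Delta_d(d+2)^d/v_d$ centers, as periodic repetition shows. Averaging over translates of the cube gives
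$$M/2\le\Delta_d\,(1+2/d)^d\,(R_0+d^{3/2})^d=\Delta_d\,(\hat\gamma/2)^ne^{o(n)} .$$
Hence $\Delta_d\ge(2/e^2)^ne^{-o(n)}$. ∎

The best lower bounds known to us, including [15], [16], have the form $2^{-d+o(d)}$. Proposition 1 does not disprove the normal approximation in this range. It shows that a proof would require exponentially denser packings.

### F. Further Uses

Theorem 1 needs only that the gain is conditionally Gaussian. It therefore covers the outdated estimates of [1, Sec. III-E], where $s$ may be large. It also covers scaling the data power by $\phi>0$, which replaces $(\hat\gamma,s)$ by $(\phi\hat\gamma,\phi s)$.

With several receive antennas and estimation error covariance $sI$, the receiver can project onto the direction of the estimate. Theorem 1 then holds with $\hat\gamma$ equal to the squared norm of the estimate.

## IV. Numerical Evaluation

We use the parameters $n=200$, $m=25$ and $\bar\gamma=15$ dB from [1], for which $K\approx8.99$. The table compares the payload $nr$ from (1) with the guaranteed payload $n\log_2(1+t(q))-\log_2(4(1+q))$ from (8). Both are rounded to the nearest bit.

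| $\hat\gamma$ | $\varepsilon$ | Rule (1), 200 uses | Theorem 1, 201 uses |
|---|---|---|---|
| 15 dB | $10^{-1}$ | 972 | 970 |
| 15 dB | $10^{-3}$ | 917 | 923 |
| 15 dB | $10^{-6}$ | 854 | 879 |
| 5 dB | $10^{-1}$ | 355 | 356 |
| 5 dB | $10^{-3}$ | 250 | 277 |
| 5 dB | $10^{-6}$ | 100 | 203 |

For loose targets, the two formulas nearly coincide. For strict targets and weak estimates, the curvature in (4) becomes important. In the last row, the guaranteed payload is about twice that chosen by (1).

At the value $\theta\approx0.01$ used in [1], the factor $e^{4\theta}$ in Corollary 2 is about $1.04$.

## V. Conclusions and Future Work

The SNR backoff in the rate rule of [1] is the tangent to a curve that gives a coding theorem without remainder. For $n\ge2$, admissible targets and one extra channel use, codes attain the rule to within $2.6$ bits. They attain it in full for targets of $10^{-2}$ or less. If the extra use is withheld and the receiver knows only the estimate, the high-SNR loss is $\log_2(1+ns)+O(1)$ bits for fixed $\varepsilon$ and large $n$.

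Our converse leaves a term $q^2$, so it does not determine the error exponent. It is also weak when $ns$ is much larger than $1+\hat\gamma$. A further question is whether Lemma 1 has a matrix version that gives similar guarantees for spatial multiplexing.

## Appendix: Proof of Lemma 2

Subtract $Q(q)$ from the expectation and split the integral at $U=q$. Substituting $y=\kappa|U-q|$, the difference becomes $\frac{\varphi(q)}\kappa(\delta J_1-J_2)$, where
$$J_1=\int_0^\infty e^{qy/\kappa-y^2/(2\kappa^2)}\Bigl(1+\frac y{2n}\Bigr)^{-2n}dy,$$
$$J_2=\int_0^{2n}e^{-qy/\kappa-y^2/(2\kappa^2)}\Bigl(1-\delta\Bigl(1-\frac y{2n}\Bigr)^{-2n}\Bigr)_+dy .$$

*Upper bound on $J_1$.* Let $0<y\le q^2$. Then $y/\kappa\le y/q\le q$, so the exponent of the first factor is at most $y-y^2/(2q^2)$. Also,
$$2n\ln\Bigl(1+\frac y{2n}\Bigr)\ge y-\frac{y^2}{4n}\ge y-\frac{y^2}{4q^2}.$$
The integrand is thus at most $e^{-y^2/(4q^2)}$, and this range contributes at most $\sqrt\pi\,q$.

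For $y>q^2$, bound the first factor by $e^{q^2/2}$. This range contributes at most
$$e^{q^2/2}\,\frac{2n}{2n-1}\Bigl(1+\frac{q^2}{2n}\Bigr)^{-(2n-1)}\le\frac43\,e^{q^2/2-9q^2/16}\le\frac43 .$$
Here we used $\ln(1+x)\ge3x/4$ on $[0,\frac12]$ and $\frac{2n-1}{2n}\ge\frac34$. Hence $J_1\le\sqrt\pi\,q+\frac43$.

*Lower bound on $J_2$.* Keep only $0\le y\le1$. The hypotheses on $\kappa$ make the first factor at least $e^{-y-y^2/3}$. Since $n\ge2$,
$$-2n\ln\Bigl(1-\frac y{2n}\Bigr)\le y+\frac{y^2}{4n\,(1-y/(2n))}\le y+\frac{y^2}6 .$$
Therefore
$$J_2\ge\int_0^1e^{-y}\Bigl(1-\frac{y^2}3\Bigr)dy-\delta\int_0^1e^{-y^2/6}\,dy\ge\frac13+\frac2{3e}-\delta\Bigl(1-\frac1{18}+\frac1{360}\Bigr)>0.578-0.95\,\delta .$$

Combining the two bounds,
$$\delta J_1-J_2<\frac{\sqrt\pi\,q+2.284}{4(1+q)}-0.578\le0.571-0.578<0 .\qquad∎$$
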